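# Why Post-Norm Collapse Is Not Repaired: An Exponential Separation from Pre-Norm under Noisy Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Post-Norm Transformers often stall at the frequency loss, the loss of the best constant predictor, while their Pre-Norm counterparts train. Existing explanations mostly describe the network at initialization or at an exactly collapsed state. We prove a separation for whole training trajectories. The model has finite width, causal multi-head softmax attention, SwiGLU and RMSNorm. All its parameters are trained by Langevin dynamics, that is, noisy gradient flow with weight decay, under a warmup schedule. First, with high probability a Post-Norm network of depth $L$ stays collapsed, and improves on the frequency loss by at most $e^{-\Omega(L)}$, for a time $e^{\Omega(L)}$. This holds for all data with a common start token and all widths above an absolute constant. Second, at width polynomial in $L$, the same algorithm brings a Pre-Norm network to the optimal bigram loss in time $O(\log L)$. Third, the Post-Norm equilibrium has a first-order transition: when the temperature rises past a threshold of order $1/L$, the loss jumps to the frequency loss. Lowering the temperature again does not undo the jump for an exponentially long time.

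## 1 Introduction

The original Transformer normalizes after each residual addition (Vaswani et al., 2017). This Post-Norm design becomes hard to train as depth grows. Most language models therefore use Pre-Norm, which normalizes only the input of each branch (Xiong et al., 2020; Liu et al., 2020).

A characteristic failure is **rank collapse**, in which all positions carry almost the same hidden state (Dong et al., 2021; Noci et al., 2022; Yu and Zhang, 2026). Wang et al. (2026) study it in causal decoders. Under closure approximations, they compute how attention raises token similarity at initialization. At exact collapse, they give a condition for gradients to contract and identify the frequency loss as the floor. They leave open why the onset of collapse is abrupt.

Such results do not decide what training does. A small gradient at one parameter value says little about later ones, since noise moves the weights far from initialization and helps to leave saddle points. Nor is the gradient small at the start, because the network must first fit the label frequencies. To our knowledge, no theorem has shown that a training algorithm fails on deep Post-Norm Transformers and succeeds on deep Pre-Norm Transformers.

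We prove such a theorem. The mechanism is an entropic barrier. Networks that keep tokens apart form an exponentially small part of parameter space, and outside that part the loss gives almost no direction toward it. Our contributions are as follows.

1. **Exponential Repair Time.** Post-Norm training stays collapsed at all times up to $e^{L/40}$ (Theorem 3.3). The proof uses no closure approximation and no infinite-width limit, and extra width does not help.
2. **Separation from Pre-Norm.** With the same data, sizes, initialization and schedule, Pre-Norm reaches the bigram loss quickly and keeps it (Theorem 3.4 and Corollary 3.5).
3. **Abrupt and Persistent Collapse.** The equilibrium loss of Post-Norm jumps at a critical temperature of order $1/L$, and the transition has hysteresis (Theorem 3.6).

Section 2 defines the model and Section 3 states the results. Section 4 relates them to published experiments. Related work and all proofs are in the appendix.

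## 2 Preliminaries

Let $n\ge2$ be the sequence length, $v\ge2$ the vocabulary size and $L$ the depth. The model dimension is $d=Hk$, with $H$ heads of dimension $k$, and the feed-forward dimension is $d_{\rm ff}$. We call $d_*=\min(k,d_{\rm ff})$ the width. Vectors are rows, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Transformer Architecture.** We divide hidden states by $\sqrt d$, so RMSNorm becomes $N(y)=y/|y|$. As in Wang et al. (2026), weights are initialized with variance $1/(3\cdot\text{fan-in})$. We put these scales into the formulas, so that the initialization is the standard Gaussian measure $\gamma$. For unit inputs $x_1,\dots,x_n$, let

$$
S^h_{ij}=\frac{\langle x_iW_Q^h,\;x_jW_K^hR_{ij}\rangle}{3\sqrt k},\qquad
P^h_{ij}=\frac{e^{S^h_{ij}}}{\sum_{j'\le i}e^{S^h_{ij'}}},\qquad
z_i^h=\sum_{j\le i}P^h_{ij}x_j,
$$

$$
\mathrm{Attn}_i=\frac1{3d}\sum_h z_i^hW_V^hW_O^h,\qquad
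\phi(x)=\frac{\mathrm{SiLU}(xW_1/\sqrt3)\odot xW_3}{3\sqrt{d_{\rm ff}}},\qquad
\mathrm{FFN}(x)=\frac{\phi(x)W_2}{\sqrt d}.
$$

The $R_{ij}$ are arbitrary fixed orthogonal matrices, which allows rotary position encoding. Each of the $L$ blocks has its own weights and applies attention, then the FFN. A token $s$ enters as $N(E_s)$, with $E_s\in\mathbb R^d$ trainable.

For a branch $f$, **Post-Norm** updates $x\leftarrow N(x+f(x))$. **Pre-Norm** updates $r\leftarrow r+f(N(r))$ and outputs $x=N(r)$ after the last block.

**Data and Loss.** The data are any distribution over tokens $s_1,\dots,s_n\in\{0,\dots,v\}$ and labels $y_1,\dots,y_n\in[v]$, where $s_1=0$ is a common start token. The average $\mathbb E_{\rm data}$ includes a uniform position $i$. We write $\theta=(w,U)$, where $U\in\mathbb R^{d\times v}$ is the LM head and $w$ collects all other parameters. With $x_i$ the final hidden state,

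$$
\mathcal L(\theta)=\mathbb E_{\rm data}\,\ell(x_iU,y_i),\qquad \ell(z,y)=-\log\mathrm{Softmax}(z/\sqrt3)_y .
$$

In $z$, the function $\ell$ is convex and 1-Lipschitz, with 1-Lipschitz gradient. Let $p_y>0$ be the frequency of label $y$. The **frequency loss** $\mathcal L_{\rm freq}$ is the entropy of $y_i$. The **bigram loss** $\mathcal L_{\rm bi}$ is the conditional entropy of $y_i$ given $s_i$.

**Token Similarity.** By causality, $x_1$ is the same for every sequence. We measure the distance to collapse by

$$
\Psi(\theta)^2=\mathbb E_{\rm data}\big[\,|x_i-x_1|^2+|(x_i-x_1)U|^2\,\big].
$$

The token similarity $\mathrm t_{\rm sim}=|\frac1n\sum_ix_i|^2$ satisfies $1-\mathrm t_{\rm sim}\le\frac1n\sum_i|x_i-x_1|^2$. The function $V(z)=\sum_yp_y\ell(z,y)$ has minimum $\mathcal L_{\rm freq}$. Therefore

$$
\mathbb E_{\rm data}\,\mathrm t_{\rm sim}\ge1-\Psi^2,\qquad |\mathcal L-V(x_1U)|\le\Psi,\qquad \mathcal L\ge\mathcal L_{\rm freq}-\Psi. \tag{1}
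$$

**Training Dynamics.** All parameters follow

$$
d\theta_t=-\beta(t)\nabla\mathcal L(\theta_t)\,dt-\theta_t\,dt+\sqrt2\,dB_t, \tag{2}
$$

where $B$ is Brownian motion and $\beta\ge0$ is locally Lipschitz. In the clock $\int\beta\,dt$, this is gradient flow on $\mathcal L$ with weight decay and temperature both equal to $1/\beta$. It is the regularized Langevin model studied by Harel et al. (2025) and Tsipory et al. (2026), with a schedule. By warmup we mean raising $\beta$. For constant $\beta$ the equilibrium is $\pi_\beta\propto e^{-\beta\mathcal L}\gamma$, and $\pi_0=\gamma$.

## 3 Theoretical Results

We first compare two exponential rates of a random Post-Norm network. We then turn this comparison into a lower bound on training time, contrast it with Pre-Norm, and describe the onset of collapse. Throughout, $d_0$ and $C_0$ are sufficiently large absolute constants.

### 3.1 Collapse Outruns Sensitivity

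A dot denotes the derivative in a standard Gaussian direction $\dot\theta$ independent of $\theta$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for Post-Norm with $d_*\ge d_0$ and $\theta\sim\gamma$, every input sequence and every position satisfy*

$$
\mathbb E|x_i-x_1|^{400}\le n^C\,3^{-L},\qquad \mathbb E|\dot x_i|^4\le n^C\,2^{L}.
$$

**Remark.** Rarity of the uncollapsed networks would not suffice on its own. If the output is exponentially sensitive to the weights, a diffusion tries exponentially many different networks per unit time. The inequality $2<3$ shows that rarity wins. The proof is in Appendix C.

### 3.2 Exponential Repair Time

Set

$$
\varepsilon=e^{-L/5000},\qquad T=e^{L/40},\qquad K=v+5+3\sum_y\log^2p_y .
$$

**Definition 3.2.** A schedule is **admissible** if $\beta(0)+\int_0^T|\beta'|\,dt\le\varepsilon^{-1/2}$ and at least one of the following holds.

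- (a) *Gradual schedule:* $\int_0^T\beta'(t)^2\,dt\le L/40$.
- (b) *Fast warmup:* $0\le\beta'\le(1+\beta)/4$ and $K\log(1+\beta(T))\le L/40$.

Condition (a) covers linear warmup to a peak $\bar\beta$ over any time longer than $\bar\beta^2$, with or without an equally slow decay. Condition (b) allows the peak to be reached in time $O(\log\bar\beta)$. Both allow a temperature exponentially small in $L$.

**Theorem 3.3 (Post-Norm stays collapsed).** *Let $d_*\ge d_0$ and $L\ge C_0\log(nv)$. Train a Post-Norm network by (2) from $\theta_0\sim\gamma$, with an admissible schedule and $\beta(0)=0$. With probability at least $1-e^{-L/40}$, the solution exists on $[0,T]$ and $\Psi(\theta_t)<\varepsilon$ throughout. In particular,*

$$
\mathcal L(\theta_t)\ge\mathcal L_{\rm freq}-\varepsilon\quad\text{and}\quad\mathbb E_{\rm data}\,\mathrm t_{\rm sim}\ge1-\varepsilon^2\qquad\text{for all }t\le e^{L/40}.
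$$

*If instead $\beta(0)>0$ and $\theta_0\sim\pi_{\beta(0)}$, the same holds with $\pi_{\beta(0)}(\Psi>\varepsilon/2)$ added to the failure probability.*

**Remark.** The weights need not stay near their initial values, since weight decay and noise act on the unit time scale. The failure is one of optimization: for $d>v$, a Post-Norm network with zero branch weights can approach $\mathcal L_{\rm bi}$.

The bound also survives preconditioning. Let $M(t,\theta)$ be smooth with $I\preceq M\preceq\bar\mu I$. The theorem holds up to time $T/\bar\mu$ for the diffusion with generator $\pi_\beta^{-1}\mathrm{div}(\pi_\beta M\nabla\,\cdot)$. This includes layerwise learning rates. The proofs are in Appendix D.

### 3.3 Comparison with Pre-Norm

In Pre-Norm, the embedding of the current token survives in the output at relative size $L^{-1/2}$. The next theorem shows that training finds and uses this signal.

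**Theorem 3.4 (Pre-Norm learns).** *Fix the data and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for $L\ge C$ and $d_*\ge L^C$. Train a Pre-Norm network by (2) from $\theta_0\sim\gamma$, with $\beta(0)=0$ and $0\le\beta'\le(1+\beta)/4$. Then the solution exists for all time, and*

$$
\mathbb E\,\mathcal L(\theta_t)\le\mathcal L_{\rm bi}+\eta\qquad\text{whenever }\beta(t)\ge L^C .
$$

The proof is in Appendix E. Combining it with case (b) of Theorem 3.3 gives the separation.

**Corollary 3.5 (Exponential separation).** *Fix the data and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for $L\ge C$, $d_*\ge L^C$ and $L^C\le\bar\beta\le e^{L/C}$. Train both architectures from $\gamma$ with $\beta(t)=\min(e^{t/4}-1,\bar\beta)$.*

1. *Pre-Norm has $\mathbb E\,\mathcal L(\theta_t)\le\mathcal L_{\rm bi}+\eta$ for all $t\ge5C\log L$.*
2. *Post-Norm has $\inf_{t\le e^{L/40}}\mathcal L(\theta_t)\ge\mathcal L_{\rm freq}-\varepsilon$ with probability at least $1-e^{-L/40}$.*

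**Remark.** The gap $\mathcal L_{\rm freq}-\mathcal L_{\rm bi}$ is the mutual information between a token and its label, and can be as large as $\log v$. In the gradient-flow clock $\int\beta\,dt$, the two times are polynomial and exponential in $L$.

### 3.4 Abrupt and Persistent Collapse

We now ask when a Post-Norm network that has already learned is driven into collapse.

**Theorem 3.6 (First-order transition).** *Fix data with $\mathcal L_{\rm bi}<\mathcal L_{\rm freq}$, and fix dimensions with $d_*\ge d_0$ and $d,d_{\rm ff}>v$. There are constants $\Delta,b_0,b_1>0$ and thresholds $\beta_c(L)\in[b_0L,b_1L]$ such that, for every $\eta\in(0,1)$, the Post-Norm equilibrium satisfies the following as $L\to\infty$.*

1. ***Collapsed phase.*** *Uniformly over $\eta L\le\beta\le(1-\eta)\beta_c$,*
$$\pi_\beta\big(\Psi\le\varepsilon/2,\ |\mathcal L-\mathcal L_{\rm freq}|\le\eta\big)\to1 .$$
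2. ***Learned phase.*** *Uniformly over $\beta\ge(1+\eta)\beta_c$,*
$$\pi_\beta\big(\mathcal L\le\mathcal L_{\rm freq}-\Delta\big)\to1 .$$

**Remark.** The jump $\Delta$ does not shrink with the window $\eta$, so the transition is discontinuous.

Together with Theorem 3.3, this gives hysteresis. Start from any law with a density, even one concentrated on well-trained networks, and hold $\beta$ in the range of part 1. The law converges to $\pi_\beta$, so the network collapses. Now raise $\beta$ far above $\beta_c$ along an admissible schedule. The equilibrium is again a network that has learned, yet with probability $1-o(1)$ the run stays collapsed for time $e^{L/40}$. The proofs are in Appendix F.

## 4 Relation to Experiments

We ran no experiments, and the following agreements are qualitative. Wang et al. (2026) find that collapsed runs match the frequency loss of the pooled labels better than the average per-sequence frequency loss. The pooled quantity is the floor in our theorems. They also find stable training and complete collapse at nearby learning rates, which is consistent with a threshold in the noise level. Marchenko et al. (2026) report that a tenfold longer warmup does not move a looped Post-Norm model off its plateau, whereas reducing the recurrent depth does.

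## 5 Limitations

The theorems concern the continuous-time dynamics (2), whose noise and weight decay are matched to the initialization. They do not cover AdamW, noiseless gradient descent, or a start at large $\beta$ without warmup. We assume a common start token, RMSNorm without learned gains, and the initialization variance of Wang et al. (2026). The constants are far too large to apply at depth 48.

For Pre-Norm we prove the bigram loss, which is the optimum only when the current token carries all the information about the label. Theorem 3.6 explains abruptness as a function of temperature, but does not predict the step at which a given run collapses.

## 6 Conclusion

Under noisy gradient training, the position of the normalization changes the time needed to learn from polynomial to exponential in depth. Post-Norm makes informative networks so rare that training cannot find them from the collapsed state. The same rarity makes the equilibrium loss jump when the noise is raised.

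# Appendix

Appendices C–F prove the results of Sections 3.1–3.4 in the same order.

## A Related Works

**Rank Collapse and Normalization.** Xiong et al. (2020) compare the two placements through gradients at initialization. Karagodin et al. (2024) prove convergence to the first token in a causal attention model with prescribed weights, and Karagodin et al. (2025) compare clustering speeds across normalizations. Fedorov et al. (2026) and Agazzi et al. (2026) treat random weights in scaling limits. In these clustering results, time is depth. Hofmann and Mäder (2026) observe persistent collapse and hysteresis experimentally when the skip connection is weakened. Our architecture and the frequency-loss floor come from Wang et al. (2026).

**Lower Bounds Exponential in Depth.** Shamir (2019) and Hu et al. (2020) prove such bounds for narrow linear networks. There, polynomial width removes the obstruction (Du and Hu, 2019). Xiao et al. (2020) show that the infinite-width tangent kernel degenerates in the ordered phase. Theorem 3.3 is uniform in width and does not linearize the network.

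**Langevin Dynamics.** Free-energy barriers give lower bounds in inference (Ben Arous et al., 2020; Bandeira et al., 2023), and Ersoy and Wiesner (2026) study metastable low-rank phases of regularized networks. Our exit lemma combines the $L^2$ method for annealing (Holley and Stroock, 1988) with a capacity bound in the spirit of Kipnis and Varadhan (1986).

Harel et al. (2025) and Tsipory et al. (2026) transfer properties of the initialization to later times by a change of measure. The latter prove convergence for feedforward networks of constant depth. We use this idea for Pre-Norm. It loses a factor exponential in $\beta$, so it cannot give Theorem 3.3 when $\beta\gg L$. Our use of Hermite expansions follows Daniely et al. (2016).

## B Appendix Notation Table

| Symbol | Meaning |
|---|---|
| $o(1)$ | In Appendix C, a term that vanishes as $d_*\to\infty$, uniformly in all other sizes and inputs |
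| $\mathrm{avg}_h$ | Average over the heads |
| $m(\rho)$ | $\mathbb E[\mathrm{SiLU}(Z/\sqrt3)\,\mathrm{SiLU}(Z'/\sqrt3)]$ for standard Gaussians with correlation $\rho$ |
| $\chi$ | $82/81$ |
| $\Theta$ | Open set of parameters at which no normalization divides by zero |
| $\mathcal L_0$ | The collapsed loss $V(x_1U)$ |
| $\nu_\beta$ | The probability measure proportional to $e^{-\beta\mathcal L_0}\gamma$ |

## C Collapse Outruns Sensitivity: Details and Proofs

We estimate one sublayer at a time, with its inputs fixed, and then iterate. We repeatedly use

$$
|N(y)-N(y')|^2=\frac{|y-y'|^2-(|y|-|y'|)^2}{|y||y'|}\le\frac{|y-y'|^2}{|y||y'|}. \tag{3}
$$

### C.1 The Output Projections

Each Post-Norm sublayer outputs $N(\mathcal T\xi)$, where $|\xi|\ge1$ and the linear map $\mathcal T$ is independent of $\xi$:

- For attention, $\xi_i=\big(x_i,(z_i^h/(3\sqrt H))_h\big)$ and $\mathcal T(x,(u^h)_h)=x+\sum_hu^hW_V^hW_O^h/\sqrt{kd}$.
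- For the FFN, $\xi=(x,\phi(x))$ and $\mathcal T(x,u)=x+uW_2/\sqrt d$.

**Lemma C.1.** *Fix $p$, nonzero vectors $\xi,\xi'$, and a vector $\dot\xi$. There is a random $R\ge1$ with $\|R\|_p=1+o(1)$ such that*

$$|N(\mathcal T\xi)-N(\mathcal T\xi')|\le R\,|N(\xi)-N(\xi')|.$$

*Moreover, the derivative of $N(\mathcal T\xi)$ has $L^4$ norm at most $(1+o(1))|\dot\xi|/|\xi|+C$.*

*Proof.* We first show that $|\mathcal T\xi|^{\pm1}\to1$ in every $L^p$, uniformly over unit $\xi$.

For the FFN map, $\mathcal T\xi$ has the law of $x+|u|g$ with $g\sim\mathcal N(0,I/d)$, so $\||\mathcal T\xi|^2-1\|_p\le C_p/\sqrt d$. For $p\le d-2$, superharmonicity of $|y|^{-p}$ gives $\mathbb E|\mathcal T\xi|^{-p}\le|x|^{-p}$. Discarding the component along $x$ gives the bound $C_p|u|^{-p}$. Since $|x|^2+|u|^2=1$, negative moments are bounded, and Hölder's inequality gives the claim.

The attention map is a map of this type composed with the independent map $(x,(u^h))\mapsto(x,(u^hW_V^h/\sqrt k))$. The latter turns the squared norm into a convex combination of $1$ and normalized chi-square variables with $k$ degrees of freedom. This tends to $1$ in $L^p$, and its negative moments are bounded by Jensen's inequality.

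For the first assertion, apply (3) to $\mathcal TN(\xi)$ and $\mathcal TN(\xi')$ and use Hölder's inequality. For the second, bound the derivative by $(|\mathcal T\dot\xi|+|\dot{\mathcal T}\xi|)/|\mathcal T\xi|$ and use $\|\dot{\mathcal T}\xi\|_8\le C|\xi|$. ∎

### C.2 The SwiGLU Sublayer

Let $F(\delta)=\min\big(\sqrt\chi\,\delta,\max(\delta,\sqrt2)\big)$. This function is nondecreasing and $\sqrt\chi$-Lipschitz, and $F(R\delta)\le RF(\delta)$ for $R\ge1$.

**Lemma C.2.** *For unit inputs at distance $\delta$, the distance between the FFN sublayer outputs has $L^{400}$ norm at most $(1+o(1))F(\delta)$. For an input $x$ with derivative $\dot x\perp x$, the output derivative has $L^4$ norm at most $(\sqrt\chi+o(1))|\dot x|+C$.*

*Proof.* Let $\rho=\langle x,x'\rangle$, so that $\mathbb E\langle\phi(x),\phi(x')\rangle=\rho\,m(\rho)/9$. Both $|\phi(x)|^2$ and $|\phi(x)-\phi(x')|^2/\delta^2$ are averages of $d_{\rm ff}$ independent variables. Their moments are uniformly bounded, because SiLU is Lipschitz. Both averages are thus within $o(1)$ of their means in every $L^p$. By (3) and Lemma C.1, the output distance has norm at most $(1+o(1))\sqrt{2-2\kappa(\rho)}$, where

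$$\kappa(\rho)=\rho\,\frac{9+m(\rho)}{9+m(1)} .$$

The Hermite expansion gives $\kappa(\rho)=\sum_{j\ge1}c_j\rho^j$ with $c_j\ge0$ and $\sum c_j=1$. Hence $1-\kappa(\rho)\le\kappa'(1)(1-\rho)$ and $\kappa(\rho)\ge\min(\rho,0)$.

The function $\mathrm{SiLU}'(u)-\frac12=\frac12\tanh\frac u2+\frac u4\,\mathrm{sech}^2\frac u2$ is odd and at most $|u|/2$ in absolute value. Therefore

$$m'(1)=\tfrac13\mathbb E\,\mathrm{SiLU}'(Z/\sqrt3)^2\le\tfrac13\big(\tfrac14+\tfrac1{12}\big)=\tfrac19,\qquad \kappa'(1)=1+\frac{m'(1)}{9+m(1)}\le\chi .$$

So $2-2\kappa(\rho)\le F(\delta)^2$.

For the derivative, $\dot x\perp x$ gives $\mathbb E|D\phi(x)\dot x|^2=(m(1)+m'(1))|\dot x|^2/9$. The same concentration shows that $|(\dot x,D\phi(x)\dot x)|/|\xi|$ has $L^4$ norm $(\sqrt{\kappa'(1)}+o(1))|\dot x|$. The terms from $\dot W_1$ and $\dot W_3$ have bounded moments. Lemma C.1 finishes the proof. ∎

### C.3 One Full Block

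Fix the block inputs $x_j$ and their derivatives $\dot x_j\perp x_j$. Write $\delta_j=|x_j-x_1|$, and mark block outputs with a superscript $+$.

**Lemma C.3.** *For $d_*\ge d_0$,*

$$
\|\delta_i^+\|_{400}\le0.32^{1/400}\,\delta_i+\frac Ci\sum_{j<i}\delta_j,\qquad
\|\dot x_i^+\|_4\le1.8^{1/4}\,|\dot x_i|+\frac Ci\sum_{j<i}|\dot x_j|+C .
$$

*Proof.* **Attention weights.** Given the query $q=x_iW_Q^h$, the logits $S^h_{ij}$ are jointly Gaussian and centered, each with variance $|q|^2/(9k)$. Let $g$ be a difference of two convex combinations of them. For fixed $\lambda$,

$$\mathbb Ee^{\lambda g}\le\mathbb Ee^{2\lambda^2|q|^2/(9k)}=e^{2\lambda^2/9}+o(1). \tag{4}$$

Jensen's inequality gives $P^h_{ij}\le i^{-1}\exp(S^h_{ij}-i^{-1}\sum_{j'\le i}S^h_{ij'})$. Hence $\|P^h_{ij}\|_{400}\le C/i$.

**Contraction.** Let $i\ge2$ and put

$$b_h=1-P^h_{ii},\qquad\alpha=\tfrac1{10}\mathrm{avg}_hb_h,\qquad\alpha_2=\tfrac1{10}\mathrm{avg}_hb_h^2 .$$

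Then $10\alpha^2\le\alpha_2\le\alpha$. Define $\tilde\xi$ like $\xi_i$, with $z_i^h$ replaced by $(1-b_h)x_i+b_hx_1$. The replacement changes $z_i^h$ by $\sum_{j<i}P^h_{ij}(x_j-x_1)$, so

$$\|\xi_i-\tilde\xi\|_{400}\le\frac Ci\sum_{j<i}\delta_j. \tag{5}$$

With $u=\delta_i^2/2\le2$, direct expansion gives $|\xi_1|^2=\frac{10}9$ and

$$
\langle\tilde\xi,\xi_1\rangle=\tfrac{10}9\big(1-(1-\alpha)u\big),\qquad
|\tilde\xi|^2=\tfrac{10}9\big(1-2u(\alpha-\alpha_2)\big),\qquad
|\tilde\xi-\xi_1|^2=\tfrac{10}9(1-2\alpha+\alpha_2)\delta_i^2 .
$$

Let $\tilde\delta=|N(\tilde\xi)-N(\xi_1)|$ and $X=\alpha-1/80$. We distinguish two cases.

If $\tilde\delta\le\sqrt2$, the inner product is nonnegative. Since $|\tilde\xi|\le|\xi_1|$, we get $\tilde\delta^2\le(1-\alpha)\delta_i^2$. Hence $F(\tilde\delta)^2\le\chi(1-\alpha)\delta_i^2\le e^{-X}\delta_i^2$.

If $\tilde\delta>\sqrt2$, then $F(\tilde\delta)=\tilde\delta$, and (3) gives

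$$
\frac{\tilde\delta^4}{\delta_i^4}\le\frac{(1-2\alpha+\alpha_2)^2}{1-4\alpha+4\alpha_2}\le\frac{1-4\alpha+2\alpha_2+4\alpha^2}{1-4\alpha+4\alpha_2}\le1-16\alpha^2 .
$$

Since $8\alpha^2-0.4X=8(\alpha-1/40)^2\ge0$, we get $F(\tilde\delta)^2\le e^{-8\alpha^2}\delta_i^2\le e^{-0.4X}\delta_i^2$.

Now let $g_h=S^h_{ii}-S^h_{i1}$. Then $b_h\ge(1+e^{g_h})^{-1}\ge\frac12-\frac14\max(g_h,0)$, so

$$X\ge\tfrac1{40}\,\mathrm{avg}_h\big(\tfrac32-\max(g_h,0)\big).$$

By Jensen's inequality over the heads and (4),

$$
\frac{\mathbb EF(\tilde\delta)^{400}}{\delta_i^{400}}\le\mathbb E\big[e^{-200X}+e^{-80X}\big]\le\sum_{\lambda\in\{5,2\}}e^{-3\lambda/2}\big(1+e^{2\lambda^2/9}\big)+o(1)\le0.144+0.171+o(1).
$$

(If $\delta_i=0$, then $\tilde\delta=0$ and this step is not needed.)

By Lemma C.1 and (3), the distance after attention is at most $R(\tilde\delta+|\xi_i-\tilde\xi|)$. Here $R$ has $L^{400}$ norm $1+o(1)$ conditionally on the queries and keys. Lemma C.2 and the properties of $F$ give

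$$\|\delta_i^+\|_{400}\le(1+o(1))\big(\|F(\tilde\delta)\|_{400}+\sqrt\chi\,\|\xi_i-\tilde\xi\|_{400}\big).$$

With (5), this proves the first bound.

**Sensitivity.** In each head,

$$\dot z_i=\sum_jP_{ij}\dot x_j+\sum_jP_{ij}\dot S_{ij}(x_j-z_i).$$

Write $\dot S_{ij}=A_j+B_j+D_j$. Here $A_j$ comes from $\dot x_i$ in the query, $B_j$ from $\dot x_j$ in the key, and $D_j$ from $\dot W_Q$ and $\dot W_K$.

Since $\sum_jP_{ij}|x_j-z_i|^2\le1$, the $A$ terms contribute at most $(\sum_jP_{ij}A_j^4)^{1/4}$. Because $\dot x_i\perp x_i$, the vector $\dot x_iW_Q$ is independent of $(x_iW_Q,W_K)$, which determine the $P_{ij}$. Therefore

$$
\mathbb E\sum_jP_{ij}A_j^4=\frac{|\dot x_i|^4}{27}\,\mathbb E\sum_jP_{ij}\frac{|x_jW_K|^4}{k^2}=\frac{|\dot x_i|^4}{27}(1+o(1)).
$$

The last step uses Cauchy–Schwarz and $\sum_j\|P_{ij}\|_2\le C$. The same Cauchy–Schwarz step bounds the contribution of the $D$ terms by $C$ in $L^4$.

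Next, $P_{ii}|x_i-z_i|\le2P_{ii}(1-P_{ii})\le\frac12$ and $\|B_i\|_4=(27^{-1/4}+o(1))|\dot x_i|$. For $j<i$, both $P_{ij}\dot x_j$ and $P_{ij}B_j(x_j-z_i)$ have $L^4$ norm at most $C|\dot x_j|/i$. Since $1+\frac32\cdot27^{-1/4}<\frac53$,

$$\|\dot z_i\|_4\le\tfrac53|\dot x_i|+\frac Ci\sum_{j<i}|\dot x_j|+C .$$

As $|\dot\xi_i|^2=|\dot x_i|^2+\frac19\mathrm{avg}_h|\dot z_i^h|^2$, the same bound holds for $\|\dot\xi_i\|_4$ with leading coefficient $\sqrt{106/81}$. Apply Lemmas C.1 and C.2, and note that $(106\chi/81)^2<1.76$. ∎

### C.4 Proof of Theorem 3.1

Each block is independent of its inputs. By Minkowski's inequality, Lemma C.3 therefore holds with unconditional norms on both sides.

For $b>0$ we have $i^{-1}\sum_{j<i}j^b\le i^b/(b+1)$. Choose an absolute $b$ so large that $C/(b+1)$ is smaller than both $3^{-1/400}-0.32^{1/400}$ and $2^{1/4}-1.8^{1/4}$. Each block then multiplies $\max_ii^{-b}\|\delta_i\|_{400}$ by at most $3^{-1/400}$. It multiplies $\max_ii^{-b}\|\dot x_i\|_4$ by at most $2^{1/4}$ and adds at most $C$. Both quantities are bounded by absolute constants at the embedding. ∎

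## D Exponential Repair Time: Details and Proofs

We first prove a general exit bound. We then show that the LM head dissipates the energy injected by the schedule, and that the uncollapsed set has small capacity.

### D.1 An Exit Bound

This subsection applies to both architectures. The loss is smooth on $\Theta$, so (2) has a unique solution until it leaves every compact subset of $\Theta$.

At a point outside $\Theta$, some first normalization receives the zero vector. That vector is either an embedding or has the form $x+uW$, where $x\ne0$ and $W$ is an output matrix. In the second case $u\ne0$, so the map $W\mapsto x+uW$ is onto. Hence $\Theta^c$ lies in a finite union of submanifolds of codimension $d\ge3$. A set of zero codimension-two Hausdorff measure has zero $H^1$ capacity (Evans and Gariepy, 1992, §4.7). So there are Lipschitz cutoffs $0\le\zeta_j\le1$, compactly supported in $\Theta$, with $\zeta_j\to1$ in $H^1(\gamma)$.

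**Lemma D.1.** *Let $\mathcal O\subset\Theta$ be open, let $\tau<\infty$, and let $\Pi_t=e^{-\beta(t)\mathcal L-A(t)}\gamma$ with $A$ Lipschitz. Suppose that $\omega\ge0$ is integrable and that, for almost every $t\le\tau$ and every $h\in H^1$ compactly supported in $\mathcal O$,*

$$\int h^2(\beta'\mathcal L+A')\,d\Pi_t\le\int|\nabla h|^2d\Pi_t+\omega(t)\int h^2d\Pi_t. \tag{6}$$

*Let $\theta_0$ have law $h_0\Pi_0$ with $h_0$ bounded. Let $\psi:\Theta\to[0,1]$ be locally Lipschitz, with its support in $\Theta$ contained in $\mathcal O$. Then the solution exists and stays in $\mathcal O$ on $[0,\tau]$ with probability at least*

$$
\mathbb E\psi(\theta_0)-\Big(e^{\int_0^\tau\omega}\int_{\mathcal O}h_0^2\,d\Pi_0\cdot\int_0^\tau\!\!\int|\nabla\psi|^2d\Pi_t\,dt\Big)^{1/2}.
$$

*Proof.* First let $\psi$ have compact support. Choose a bounded smooth open set $G$ containing this support, with $\overline G\subset\mathcal O$. Kill the process when it leaves $G$, and write the killed law as $h_t\Pi_t$. Identifying measures with their densities, the Fokker–Planck equation is $\partial_t(h_t\Pi_t)=\mathrm{div}(\Pi_t\nabla h_t)$, with $h_t=0$ on $\partial G$.

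Let $Y(t)=\int_Gh_t^2\,d\Pi_t$ and $\mathcal E(t)=\int_G|\nabla h_t|^2d\Pi_t$. Integration by parts and (6) give

$$Y'=-2\mathcal E+\int h_t^2(\beta'\mathcal L+A')\,d\Pi_t\le-\mathcal E+\omega Y .$$

Hence $\int_0^\tau\mathcal E\le e^{\int_0^\tau\omega}Y(0)$. Also,

$$\frac d{dt}\int\psi h_t\,d\Pi_t=-\int\langle\nabla\psi,\nabla h_t\rangle\,d\Pi_t .$$

The survival probability is at least $\int\psi h_\tau\,d\Pi_\tau$, so Cauchy–Schwarz gives the claim. For general $\psi$, apply this to $\zeta_j\psi$ and let $j\to\infty$. The limit is justified because $\Pi_t$ is bounded by a constant multiple of $\gamma$ on $[0,\tau]$. ∎

With a preconditioner $I\preceq M\preceq\bar\mu I$, replace $|\nabla h_t|^2$ in $\mathcal E$ by the larger quantity $\langle\nabla h_t,M\nabla h_t\rangle$. The only change in the conclusion is a factor $\bar\mu$ on $|\nabla\psi|^2$. This gives the extension stated after Theorem 3.3.

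### D.2 Two Inequalities for the LM Head

**Lemma D.2.** *Let $f\ge0$ be smooth, convex and 1-Lipschitz on $\mathbb R^J$. Let $\sigma\propto e^{-|z|^2/2-\beta f(z)}dz$ be a probability measure, and let $\bar f=\int f\,d\sigma$. For every $h\in H^1(\sigma)$ and every $z^*\in\mathbb R^J$,*

$$\Big|\int h^2(f-\bar f)\,d\sigma\Big|\le2\|h\|_2\|\nabla h\|_2, \tag{7}$$

$$(1+\beta)\int h^2\big(f-f(z^*)\big)\,d\sigma\le(J+1+|z^*|^2)\|h\|_2^2+2\|\nabla h\|_2^2. \tag{8}$$

*Moreover, $\|z\|_p\le\beta+\sqrt{J+p}$ under $\sigma$ for $p\ge2$.*

*Proof.* The potential has Hessian at least $I$. The Bakry–Émery theorem and Herbst's argument (Bakry et al., 2014, Ch. 5) give $\mathrm{Ent}_\sigma(h^2)\le2\|\nabla h\|_2^2$ and $\int e^{\lambda(f-\bar f)}d\sigma\le e^{\lambda^2/2}$. The entropy inequality then yields

$$\lambda\int h^2(f-\bar f)\,d\sigma\le2\|\nabla h\|_2^2+\tfrac{\lambda^2}2\|h\|_2^2\qquad(\lambda\in\mathbb R).$$

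Optimizing over $\lambda$ gives (7).

For (8), by density and Fatou's lemma we may assume that $h$ has compact support. Integration by parts gives

$$\int h^2\langle z+\beta\nabla f,z-z^*\rangle\,d\sigma=\int\big(Jh^2+2h\langle\nabla h,z-z^*\rangle\big)\,d\sigma .$$

On the left, use convexity and the identity $2\langle z,z-z^*\rangle=|z|^2+|z-z^*|^2-|z^*|^2$. On the right, use $2h\langle\nabla h,z-z^*\rangle\le2|\nabla h|^2+\frac12h^2|z-z^*|^2$. We obtain

$$\int h^2\big(\beta(f-f(z^*))+\tfrac12|z|^2\big)d\sigma\le\big(J+\tfrac12|z^*|^2\big)\|h\|_2^2+2\|\nabla h\|_2^2 .$$

Since $f(z)-f(z^*)\le\frac12|z|^2+\frac12|z^*|^2+1$, this gives (8).

Finally, integration by parts against $|z|^{p-2}z$ gives $\mathbb E|z|^p\le(J+p)\mathbb E|z|^{p-2}+\beta\,\mathbb E|z|^{p-1}$. Hölder's inequality then gives the moment bound. ∎

### D.3 The Capacity of the Uncollapsed Set

Let $Z_0(\beta)=\int e^{-\beta\mathcal L_0}d\gamma$. Since $|x_1|=1$, the vector $z=x_1U$ is standard Gaussian under $\gamma$ for every $w$. Consequently, under $\nu_\beta$:

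- $w$ is still standard Gaussian;
- $z$ is independent of $w$, with the law $\sigma$ of Lemma D.2 for $f=V$;
- given $(w,z)$, the part of $U$ orthogonal to $x_1$ is standard Gaussian.

Thus fitting the label frequencies leaves the law of $w$ unchanged, and Theorem 3.1 applies at every temperature.

Let $\psi=\min\big(1,\max(0,3-4\Psi/\varepsilon)\big)$. It equals $1$ where $\Psi\le\varepsilon/2$ and $0$ where $\Psi\ge3\varepsilon/4$.

**Lemma D.3.** *If $d_*\ge d_0$, $L\ge C_0\log(nv)$ and $\beta\le\varepsilon^{-1/2}$, then*

$$\nu_\beta(\Psi>\varepsilon/2)\le e^{-0.93L},\qquad\int|\nabla\psi|^2d\nu_\beta\le e^{-L/9}.$$

*Proof.* By the description above and Lemma D.2, conditionally on $w$ we have $\|uU\|_p\le C_p(\sqrt v+\beta)|u|$ for every vector $u$. Also $3|\nabla\Psi|^4=\mathbb E_{\dot\theta}\dot\Psi^4$ almost everywhere, and

$$\dot\Psi^2\le\mathbb E_{\rm data}\big[\,|\dot x_i-\dot x_1|^2+|(\dot x_i-\dot x_1)U+(x_i-x_1)\dot U|^2\,\big].$$

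Apply Theorem 3.1 and Minkowski's inequality. The prefactor $Cn^C(\sqrt v+\beta)$ is at most $\varepsilon^{-1}$ when $C_0$ is large. Hence

$$\|\Psi\|_{400}\le\varepsilon^{-1}3^{-L/400},\qquad\|\nabla\Psi\|_4\le\varepsilon^{-1}2^{L/4}.$$

Markov's inequality gives $\nu_\beta(\Psi>\varepsilon/2)\le2^{400}e^{0.16L}3^{-L}\le e^{-0.93L}$. By Cauchy–Schwarz,

$$\int|\nabla\psi|^2d\nu_\beta\le16\,\varepsilon^{-4}\,2^{L/2}e^{-0.465L}\le16e^{-0.117L}\le e^{-L/9}.\qquad∎$$

### D.4 Proof of Theorem 3.3

We apply Lemma D.1 with $\tau=T$, $\mathcal O=\{\Psi<\varepsilon\}$ and $A=\log Z_0(\beta)$. Then $A'=-\beta'\bar V$, where $\bar V=\int V\,d\sigma\ge\mathcal L_{\rm freq}$. By (1), on $\mathcal O$,

$$\Pi_t\le e\,\nu_{\beta(t)},\qquad\beta'\mathcal L+A'\le\beta'\big(V(z)-\bar V\big)+\varepsilon|\beta'| .$$

**Verifying (6).** Let $h$ be compactly supported in $\mathcal O$. Let $a$ and $D$ be the $L^2(\Pi_t)$ norms of $h$ and $\nabla h$. Put $\tilde h=he^{-\beta(\mathcal L-\mathcal L_0)/2}$, so that $h^2\Pi_t=\tilde h^2\nu_\beta$.

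Write $\nabla_z$ for the gradient in $z$, with $w$ and the rest of $U$ fixed. This is an orthogonal projection of the full gradient. We have

$$\nabla_z(\mathcal L-\mathcal L_0)=\mathbb E_{\rm data}\big[\langle x_i,x_1\rangle\nabla\ell(x_iU,y_i)-\nabla\ell(x_1U,y_i)\big],$$

which has norm at most $2\Psi$. Hence $\|\nabla_z\tilde h\|_{L^2(\nu_\beta)}\le D+\beta\varepsilon a$.

In case (a), apply (7) in $z$ and integrate over the other variables:

$$\beta'\int\tilde h^2(V-\bar V)\,d\nu_\beta\le2|\beta'|a(D+\beta\varepsilon a)\le D^2+\big(\beta'^2+2\beta\varepsilon|\beta'|\big)a^2 .$$

So (6) holds with $\omega=\beta'^2+(2\beta+1)\varepsilon|\beta'|$.

In case (b), apply (8) with $z^*=(\sqrt3\log p_y)_y$, for which $V(z^*)=\mathcal L_{\rm freq}\le\bar V$:

$$\beta'\int\tilde h^2(V-\bar V)\,d\nu_\beta\le\frac{\beta'}{1+\beta}\big(Ka^2+4D^2\big)\le D^2+\frac{K\beta'}{1+\beta}a^2 .$$

So (6) holds with $\omega=K\beta'/(1+\beta)+\varepsilon\beta'$.

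In both cases, admissibility gives $\int_0^T\omega\le L/40+3$.

**The initial law.** For $\theta_0\sim\pi_{\beta(0)}$, the density $h_0$ is the constant $Z_0(\beta(0))/\int e^{-\beta(0)\mathcal L}d\gamma$. Restricting this integral to $\mathcal O$ gives $h_0\le e/\nu_{\beta(0)}(\mathcal O)\le2e$. Hence $\int_{\mathcal O}h_0^2\,d\Pi_0\le2e$.

**Conclusion.** By Lemmas D.1 and D.3, the failure probability is at most

$$\pi_{\beta(0)}(\Psi>\varepsilon/2)+C\exp\Big(\tfrac L2\big(\tfrac1{40}+\tfrac1{40}-\tfrac19\big)\Big)\le\pi_{\beta(0)}(\Psi>\varepsilon/2)+\tfrac12e^{-L/40}.$$

If $\beta(0)=0$, the first term is at most $e^{-0.93L}$. The bounds on loss and similarity follow from (1). ∎

## E Comparison with Pre-Norm: Details and Proofs

We first show that, outside a set of very small Gaussian measure, every $w$ admits a good head of polynomial norm. We then show that training cannot concentrate on that small set. Constants in this appendix may depend on the data and on $\eta$.

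### E.1 A Bigram Head of Polynomial Norm

The final normalization divides each position by a factor that depends on its context. We cancel this factor with a polynomial read out from the last SwiGLU layer.

**Lemma E.1.** *There are $C_1,c>0$ such that the following holds for large $L$ and $d_*\ge L^{C_1}$. There is a set $\mathcal G$ with $\gamma(w\notin\mathcal G)\le\exp(-d_*^c)$ on which a measurable $U^*(w)$ satisfies $|U^*|^2\le L^{C_1}$ and $\mathcal L(w,U^*)\le\mathcal L_{\rm bi}+\eta$.*

*Proof.* Write $X\approx Y$ if $|X-Y|\le L^Cd_*^{-1/4}$ outside an event of probability $\exp(-d_*^c)$, with $C$ and $c$ independent of $C_1$.

Consider an average of at least $d_*$ independent variables, each bounded by a fixed polynomial in standard Gaussians. By the Marcinkiewicz–Zygmund inequality, its deviation from the mean has $L^p$ norm at most $Cp^C/\sqrt{d_*}$. Taking $p$ to be a small power of $d_*$ shows that the average is $\approx$ its mean. There are finitely many prefixes, so we use only $O(L)$ such events, and a union bound merely decreases $c$.

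**The residual stream.** Each sublayer adds a vector $uG$, where $G$ is a fresh matrix with $\mathcal N(0,1/d)$ entries. For the FFN, $|u|^2\approx m(1)/9$, and $0<m(1)\le1/3$. For attention, $u=(z_i^hW_V^h/(3\sqrt d))_h$, and $|u|^2\approx\frac19\mathrm{avg}_h|z_i^h|^2\le\frac19$. For vectors of polynomial size that are independent of $G$,

$$\langle uG,y\rangle\approx0,\qquad\langle uG,u'G\rangle\approx\langle u,u'\rangle. \tag{9}$$

Let $e_s=N(E_s)$. Let $r'$ and $r$ be the stream at position $i$ before and after the last FFN. Summing (9) over the sublayers gives

$$\langle r',e_s\rangle\approx\mathbf 1\{s_i=s\},\qquad \frac{m(1)L}{10}\le|r'|^2\le L,\qquad|r|^2-|r'|^2\approx\frac{m(1)}9. \tag{10}$$

Thus $\lambda=\sqrt L/|r'|$ lies in the fixed interval $[1,\sqrt{10/m(1)}]$. Given $\eta'>0$, the Weierstrass theorem provides an odd polynomial $Q(u)=\sum_ja_ju^{2j+1}$ with $|uQ(u)-1|\le\eta'$ on this interval.

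**SwiGLU supplies every odd monomial.** Let $\mathrm{He}_j$ be the Hermite polynomials, and put $\tau_j=\mathbb E[\mathrm{SiLU}(Z/\sqrt3)\mathrm{He}_{2j}(Z)]$. With $c_l=(2l+1)\pi$, the even part of SiLU is

$$\frac u2\tanh\frac u2=\sum_{l\ge0}\frac{2u^2}{u^2+c_l^2}=\int_0^\infty(1-\cos ut)\sum_{l\ge0}2c_le^{-c_lt}\,dt .$$

Hence $\tau_0>0$. For $j\ge1$, the quantity $\mathbb E[\cos(tZ)\mathrm{He}_{2j}(Z)]=(-1)^jt^{2j}e^{-t^2/2}$ has constant sign, so $\tau_j\ne0$.

Using the weights of the last FFN, with $G=W_2/\sqrt d$, define

$$u_{s,j}=\frac{3\,\mathrm{He}_{2j}(e_sW_1)\odot e_sW_3}{\tau_j\sqrt{d_{\rm ff}}},\qquad g_s=\sum_ja_jL^{j+1}u_{s,j}G .$$

Conditionally on all earlier weights, $\langle\phi(N(r')),u_{s,j}\rangle$ is an average of $d_{\rm ff}$ independent terms with mean $\langle N(r'),e_s\rangle^{2j+1}$. By (9), (10) and $Q(0)=0$,

$$\langle N(r),g_s\rangle\approx\frac{\sqrt L}{|r|}\,Q\big(\sqrt L\,\langle N(r'),e_s\rangle\big)\approx\frac{|r'|}{|r|}\,\lambda Q(\lambda)\,\mathbf 1\{s_i=s\}.$$

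For large $L$ and $C_1$, the left side is therefore within $2\eta'$ of $\mathbf 1\{s_i=s\}$. Also $|g_s|\le L^C$.

**The head.** Choose fixed vectors $z_s\in\mathbb R^v$ with $\mathbb E_{\rm data}\,\ell(z_{s_i},y_i)\le\mathcal L_{\rm bi}+\eta/2$. Set $U^*=\sum_sg_s^\top z_s$ and take $\eta'$ small enough. ∎

### E.2 Proof of Theorem 3.4

**Global existence.** For fixed $w$, the loss is convex and 1-Lipschitz in $U$, and equals $\log v$ at $U=0$. So (8) with $z=U$ and $z^*=0$ verifies (6) for $\mathcal O=\Theta$ and $A=0$, with $\omega$ locally bounded. Lemma D.1 with $\psi=1$ shows that the solution stays in $\Theta$ for all time.

**Regularization.** Multiply the final hidden states by a smooth cutoff $\zeta(w)\in[0,1]$, compactly supported in the set of nonsingular $w$. Take $\{\zeta=1\}$ so large that the complement of $\mathcal G'=\mathcal G\cap\{\zeta=1\}$ has Gaussian measure at most $2\exp(-d_*^c)$.

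It suffices to prove the bound for every such modified loss. Indeed, as $\{\zeta=1\}$ exhausts the nonsingular set, the modified path eventually agrees with the original one on $[0,t]$, and Fatou's lemma applies.

**Free energy.** Let $\mu_t$ be the law of the modified process, and define

$$\mathcal F(t)=\mathrm{KL}(\mu_t\|\gamma)+\beta(t)\,\mathbb E\mathcal L,\qquad h=\sqrt{d\mu_t/d\pi_{\beta(t)}},\qquad I=4\int|\nabla h|^2d\pi_{\beta(t)} .$$

The drift is now smooth with linear growth, and the initial law is Gaussian. For such diffusions $I$ is locally integrable in time and the entropy-dissipation identity holds (Föllmer, 1985; Ambrosio et al., 2008, Ch. 10):

$$\mathcal F'=-I+\beta'\,\mathbb E\mathcal L,\qquad\mathcal F(0)=0. \tag{11}$$

For fixed $w$, the loss depends on $U$ only through its projection onto the span of the final hidden states. This projection has at most $J$ coordinates, where $J$ is $v$ times the number of prefixes. Apply (8) in these coordinates. For $z^*$ take the projection of $U^*(w)$ if $w\in\mathcal G'$, and $0$ otherwise. Integrating over the remaining variables gives

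$$\mathbb E\mathcal L\le\mathcal L_{\rm bi}+\eta+\mu_t(w\notin\mathcal G')\log v+\frac{K_1+I/2}{1+\beta},\qquad K_1=J+1+L^{C_1}.$$

Since $0\le\beta'\le(1+\beta)/4$, the term $-I$ in (11) absorbs the contribution of $I/2$. Therefore

$$\mathcal F'\le\beta'\Big(\mathcal L_{\rm bi}+\eta+\mu_t(w\notin\mathcal G')\log v+\frac{K_1}{1+\beta}\Big). \tag{12}$$

Let $\beta_*=K_1^2$. For large $L$ we have $K_1\log(1+\beta_*)\le\eta\beta_*$. While $\beta\le\beta_*$, bounding the probability in (12) by $1$ gives $\mathrm{KL}(\mu_t\|\gamma)\le\mathcal F\le C\beta_*$. The entropy inequality for events then gives

$$\mu_t(w\notin\mathcal G')\le\frac{C\beta_*+\log2}{d_*^c-\log2}\le\frac\eta{\log v},$$

provided $d_*$ is at least a large enough power of $L$.

Inserting this in (12) shows that $\mathcal F/\beta\le\mathcal L_{\rm bi}+3\eta$ when $\beta$ reaches $\beta_*$. From then on, (11) gives

$$\Big(\frac{\mathcal F}\beta\Big)'=-\frac I\beta-\frac{\beta'}{\beta^2}\,\mathrm{KL}(\mu_t\|\gamma)\le0 .$$

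Hence $\mathbb E\mathcal L\le\mathcal F/\beta\le\mathcal L_{\rm bi}+3\eta$ whenever $\beta\ge\beta_*$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

## F Abrupt and Persistent Collapse: Details and Proofs

Lemma D.3 shows that uncollapsed networks have Gaussian measure at most exponentially small in $L$. We now prove a lower bound of the same order and compare the weights of the two phases.

### F.1 The Measure of Networks That Learn

Let $\Delta_1=(\mathcal L_{\rm freq}-\mathcal L_{\rm bi})/2$.

**Lemma F.1.** *In the setting of Theorem 3.6, $\gamma(\mathcal L\le\mathcal L_{\rm freq}-\Delta_1)\ge e^{-C_2L}$ for a constant $C_2$ independent of $L$.*

*Proof.* Take orthonormal vectors $e_0,\dots,e_v$. Consider the block with $W_O=0$ and one FFN neuron per token that computes

$$x\mapsto N\Big(x+\sum_s\mathrm{SiLU}(\langle x,e_s\rangle)\,\langle x,e_s\rangle\,e_s\Big).$$

It fixes each $e_s$, and its derivative on the tangent space there is $I/(1+\mathrm{SiLU}(1))$. So it maps every sufficiently small closed cap around $e_s$ into the interior of that cap.

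Choose the caps so small that, for an open set of heads, the loss is below $\mathcal L_{\rm freq}-\Delta_1$ whenever each $x_i$ lies in the cap of $s_i$. By compactness, an open set of block weights keeps every position in its cap. The embeddings fall in their caps with positive probability. None of these sets depends on $L$, so independence of the blocks gives the claim. ∎

### F.2 Proof of Theorem 3.6

Set $b_0=1/(2\mathcal L_{\rm freq})$, $b_1=C_2/\Delta_1$ and $\Delta=\min(\Delta_1,1/(4b_1))$. For large $L$, by (1), the sets

$$\mathcal A=\{\mathcal L\le\mathcal L_{\rm freq}-\Delta\},\qquad\mathcal C=\{\Psi\le\varepsilon/2\}$$

are disjoint. Let $\mathcal R$ be the rest of parameter space. Define $W_\beta(S)=\int_Se^{\beta(\mathcal L_{\rm freq}-\mathcal L)}d\gamma$, so that $\pi_\beta\propto W_\beta$. Lemma D.3 with $\beta=0$ gives $\gamma(\mathcal C^c)\le e^{-L/2}$.

**The threshold.** The function $\log W_\beta(\mathcal A)$ is continuous in $\beta$ and increases with slope at least $\Delta$. It is at most $\beta\mathcal L_{\rm freq}-L/2$. By Lemma F.1 it is nonnegative at $\beta=b_1L$. So it has a unique zero $\beta_c\in[b_0L,b_1L]$. Since $\beta_c\Delta\le L/4$,

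$$W_\beta(\mathcal R)\le e^{\beta\Delta-L/2}\le e^{(\beta-\beta_c)\Delta-L/4}. \tag{13}$$

**Learned phase.** For $\beta\ge(1+\eta)\beta_c$,

$$W_\beta(\mathcal A)\ge e^{(\beta-\beta_c)\Delta}\ge e^{\eta\beta\Delta/2}.$$

This exceeds both the bound (13) and $W_\beta(\mathcal C)\le e^{\beta\varepsilon}$ by a factor $e^{\Omega(L)}$. Part 2 follows.

**Collapsed phase.** For every $\eta'>0$, the event $V(x_1U)\le\mathcal L_{\rm freq}+\eta'$ has a Gaussian probability $p(\eta')>0$ that does not depend on $L$. Hence

$$W_\beta(\mathcal C)\ge e^{-\beta(\eta'+\varepsilon)}\big(p(\eta')-e^{-L/2}\big).$$

As $\eta'$ is arbitrary, $W_\beta(\mathcal C)\ge e^{-o(L)}$ uniformly over $\beta\le b_1L$. For $\eta L\le\beta\le(1-\eta)\beta_c$, we also have

$$W_\beta(\mathcal A)\le e^{-\eta\beta_c\Delta},\qquad W_\beta(\mathcal R)\le e^{-L/4},\qquad W_\beta(\mathcal L>\mathcal L_{\rm freq}+\eta)\le e^{-\eta^2L}.$$

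All three are $e^{-\Omega(L)}$, which proves part 1. ∎

**Convergence to equilibrium.** It remains to justify the convergence used in the remark after Theorem 3.6. For constant $\beta$, Lemma D.1 with $\omega=0$ and $\psi=1$ gives global existence from almost every starting point. The semigroup is self-adjoint on $L^2(\pi_\beta)$. Its only invariant functions are the constants, because $\Theta$ is connected. The spectral theorem gives convergence to $\pi_\beta$ from every bounded density. Contraction in $L^1$ extends this, in total variation, to every initial law with a density.
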